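# Population Pareto depth for tame functional models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pareto depth ranks a curve by peeling the Pareto layers of a vector of statistics of interest. Its population version depends on an auxiliary sample size $m$, and the known limits as $m\to\infty$ require a regular density, which the statistics used in practice often lack. We prove that the limit exists for every tame model. In such a model the curves have finitely many coefficients, with a continuous positive density on a compact subanalytic set, and the statistics are subanalytic (for example, semialgebraic) functions of them. When ranks are centred at the population medians, the sample depth converges almost surely to the same limit. Any number of statistics is allowed, as are counts, ties, singular components and unbounded densities. The proof also shows that the number of layers is either bounded or regularly varying with a rational index. Convergence can fail for statistics that are merely $C^\infty$.

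## 1. Introduction

A statistical depth orders observations from the most to the least typical [2]. For curves, typicality involves shape and roughness as well as location. Helander, Van Bever, Rantala and Ilmonen [1] theref proposed mapping each curve to a vector of *statistics of interest* (SOI) and peeling the Pareto layers of the distances to the componentwise medians.

It is not clear what this procedure estimates. A continuous distribution cannot be peeled, so [1] defines a population depth of order $m$ as the expected depth in a sample of size $m$. Whether this quantity stabilizes as $m$ grows is not addressed there.

The number of Pareto layers is the length of a longest chain, so this is a form of Ulam's problem. For uniform points, the law of large numbers is due to Hammersley [3] in the plane and to Bollobás and Winkler [4] in general. Deuschel and Zeitouni [5] treated smooth positive planar densities. Calder, Esedoğlu and Hero [6] treated bounded continuous densities on Lipschitz domains in every dimension, and identified the limit through a Hamilton–Jacobi equation; rates are given in [7]. Beyond this setting, the results we know concern particular planar families. Dubach [8] found growth rates, up to logarithms, for densities with power singularities, and Borga and Dubach [9] study Luce permutations.

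These results do not cover the statistics for which Pareto depth was designed. In the application in [1], one SOI is a count, and two others coincide on every monotone curve. Even polynomial statistics produce singularities that change the growth exponent. Moreover, the depth is a ratio of two chain lengths, so knowing their orders of magnitude is not enough.

The aim of this paper is to replace assumptions on the density of the SOI by an assumption on their formulas. We show that the population depth exists, in every dimension, whenever the SOI are subanalytic functions of a finite-dimensional vector with a continuous positive density on a compact subanalytic set. Ranks are centred at the population medians throughout.

The proof does not classify singularities. It shows that the expected length of a longest chain can be approximated, to any relative precision, by a function of the sample size that is definable in an o-minimal structure. Such functions cannot oscillate. There are two main steps:

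- A log-concavity property of subanalytic volumes shows that, along any chain, the distribution becomes regular in suitable logarithmic coordinates, outside boundedly many boxes.
- Shortest-path distances for definable costs comparable to Euclidean distance can be approximated by definable functions.

The second step is modelled on the theorem of Kurdyka and Orro [12] on inner distances. We also use the preparation theorem of Lion and Rolin [10], the volume theorem of [11], and a block argument of the kind familiar from first-passage percolation [13]. Rational exponents with logarithmic corrections arise in a similar way in singular learning theory [17].

Section 2 sets out the framework, Section 3 states the results, and Section 4 gives examples. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. General framework

Order $\mathbb R^d$ coordinatewise, and write $x<y$ when every coordinate inequality is strict. A *chain* is a totally ordered set of distinct points. For the first $n$ terms of an i.i.d. sequence, let $L_n$ be the size of a longest chain. Let $L_n(x)$ be the size of a longest chain among the terms $y$ with $y\le x$ and $y\ne x$.

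Let $P$ be the law of the SOI vector, and let $\operatorname{med}_i(P)$ be the midpoint of its $i$th median interval. Put
$$s^*=\big(|s_1-\operatorname{med}_1(P)|,\dots,|s_d-\operatorname{med}_d(P)|\big).$$
A point is removed in the $r$th round of peeling exactly when the longest chain ending at it has $r$ elements. Hence, with chains formed from the folded sample $T_1^*,\dots,T_n^*$, the depths of [1] are
$$PD_{(n)}(s)=1-\frac{L_n(s^*)}{L_n},\qquad PD_m(s,P)=\mathbb E\,PD_{(m)}(s).$$
For $0\le\lambda<d$, the refined depth $PD^{(\lambda)}_{(n)}$ is the minimum of these sample depths over all sets of $d-\lambda$ coordinates, and $PD_m^{(\lambda)}=\mathbb E\,PD^{(\lambda)}_{(m)}$.

In [1], the sample depth is centred at the sample medians, while the proofs about $PD_m$ use the medians of $P$. We always use the latter.

*Subanalytic* means globally subanalytic [14]. These are the sets and functions described by formulas built from polynomials, analytic functions restricted to compact cubes, inequalities, logical connectives and quantifiers over real variables. All semialgebraic sets and functions are included.

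**Definition 2.1.** A law on $\mathbb R^d$ is *tame* if it is the law of $T(\xi)$, where $\xi$ has a continuous positive Lebesgue density on a compact subanalytic set $K\subset\mathbb R^k$, and $T:K\to\mathbb R^d$ is subanalytic.

In the functional setting, $\xi$ is the coefficient vector of the smoothed curve. The map $T$ need not be continuous, bounded or of full rank, and $k$ is arbitrary. Folding and taking marginals preserve tameness.

## 3. Population Pareto depth

We begin with the law of large numbers for chains.

**Theorem 3.1.** *Consider an i.i.d. sequence with a tame law on $\mathbb R^d$. For every $x$, the ratio $L_n(x)/L_n$ converges almost surely to a deterministic limit. Moreover, exactly one of the following holds.*

*(i) Almost surely, $L_n$ is eventually equal to a deterministic constant.*

*(ii) Almost surely, $L_n/\mathbb EL_n\to1$, and*
$$\mathbb EL_n=n^{\alpha}\ell(n),$$
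*where $\alpha\in[1/d,1]$ is rational, $\ell$ is slowly varying, and $c\le\ell(n)\le(\log n)^C$ for some $c,C>0$ and all large $n$.*

This gives a population depth that involves no auxiliary sample size.

**Theorem 3.2.** *Let $P$ be tame, let $0\le\lambda<d$, and centre ranks at the medians of $P$. There is a function $PD_\infty^{(\lambda)}(\cdot,P)$ such that, for every $s\in\mathbb R^d$,*
$$PD_m^{(\lambda)}(s,P)\to PD_\infty^{(\lambda)}(s,P),\qquad PD_{(n)}^{(\lambda)}(s)\to PD_\infty^{(\lambda)}(s,P)\quad\text{almost surely}.$$

Evaluating the limit at the SOI vector of a curve gives its functional Pareto depth. Smoothness cannot replace tameness.

**Theorem 3.3.** *There are a vector $\xi$, uniform on a union of two squares, a $C^\infty$ map $T$ into $\mathbb R^2$, and a point $s$, such that the law $P$ of $T(\xi)$ satisfies*
$$\liminf_{m\to\infty}PD_m(s,P)=0,\qquad\limsup_{m\to\infty}PD_m(s,P)=1.$$

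## 4. Examples

**Example 4.1 (Reservoir statistics).** The water level curves in [1] are cubic splines with fixed knots. The five SOI are the mean, the range, $\int|x'|$, $\int|x''|$ and the number of oscillations.

All five are semialgebraic in the spline coefficients. The range is a supremum over two time points. The two integrals are total variations of splines, hence suprema over partitions of bounded size. The count is the size of a finite set in a semialgebraic family. Theorem 3.2 therefore applies for every $\lambda$ if, for instance, the coefficients follow a nondegenerate Gaussian law truncated to a ball.

Suppose that monotone curves whose range exceeds the medians of both the range and $\int|x'|$ have positive probability. Their folded values for this pair of SOI form a chain, so $\alpha=1$. The absolutely continuous part of the law of this pair then contributes only $o(n)$ to its ranks, by (A.1) below.

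**Example 4.2 (Exponents).** Let $U,V_2,\dots,V_d$ be independent and uniform on $[0,1]$, with $d\ge2$, and let $q\ge1$ be rational. The law of $(U,U+V_2^q,\dots,U+V_d^q)$ gives mass $O(r^{1+(d-1)/q})$ to cubes of side $r$, and this order is attained along the diagonal.

The diagonal cubes and (A.1) give $\alpha=q/(q+d-1)$. A law on the diagonal has $\alpha=1$. Thus every rational number in $[1/d,1]$ occurs. For $d=2$, these are singularities of the type studied in [8].

The same calculation shows that $\mathbb EL_n$ has order $\sqrt{n\log n}$ for $(U,U+V_2V_3)$. The factor $\ell$ is therefore needed.

## 5. Final comments

Theorem 3.2 provides a population target for Pareto depth under a condition that can be checked from the definitions of the statistics.

It is an existence and consistency theorem, and gives no closed formula or rate of convergence. It does not cover infinite-dimensional curves or untruncated Gaussian coefficients. It also does not cover centring at the sample medians. That case needs a separate argument, because an arbitrarily small shift of the centre can separate two singular components that folding had superimposed.

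## Appendix. Proofs

The letters $c,C$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$. Boxes are closed and parallel to the axes.

### A.1. Tools

*Definable* means described by a formula that may use the exponential function as well as subanalytic functions. This structure is o-minimal [15]. A definable family depends definably on finitely many real parameters. We use the following facts.

**(F1)** [14] Definability is preserved by suprema, infima and derivatives. A definable function of one variable is piecewise $C^1$ and monotone, and the number of pieces is bounded in a definable family. Definable families admit finite $C^1$ cell decompositions. For a nonempty definable set $Z$, $\dim(\overline Z\setminus Z)<\dim Z$. An eventually positive subanalytic function of $t\to\infty$ is asymptotic to $ct^q$ with $q$ rational.

**(F2)** [11] Let $(X_p)$ be a subanalytic family of subsets of a fixed bounded set. Then the *volume function* $p\mapsto\operatorname{vol}(X_p)$ is definable.

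**(F3)** [10] Given finitely many subanalytic functions $f_j(z,y)$ with $y\in\mathbb R$, their domain has a finite subanalytic partition into graphs over the $z$ variables and *bands*
$$A(z)<u<B(z),\qquad u=\pm(y-\theta(z)),\quad 0\le A<B\le\infty.$$
On each band, $|f_j|\asymp a_j(z)u^{q_j}$. Here $A,B,\theta,a_j$ are subanalytic and $q_j$ is rational.

**(F4)** [16] The longest chain $L$ among independent points in a given region is a configuration function, so
$$\mathbb P(|L-\mathbb EL|\ge t)\le2\exp\{-t^2/(2\mathbb EL+t)\}.$$
By binomial approximation, this also holds for Poisson processes.

For a finite measure $\nu$, let $\Lambda(\nu)$ be the expected longest chain of a Poisson process with intensity $\nu$. It is monotone, and adding a measure increases it by at most the added mass. Thinning gives $\Lambda(\theta\nu)\ge\theta\Lambda(\nu)$ for $\theta\le1$. If the marginals have no atoms, $\Lambda$ is superadditive over consecutive boxes.

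If $\nu$ is supported on a grid of $K^d$ cubes, each of mass at most one, then
$$\Lambda(\nu)\le CK.\tag{A.1}$$
Indeed, a chain lies in one of at most $d^{dK}$ monotone paths of at most $dK$ cubes, and the count on each path has exponential moment at most $e^{2dK}$. In particular, $L_n=o(n)$ in mean for an absolutely continuous law: split it into a bounded, compactly supported density and a part of small mass.

### A.2. Interpolation of volumes

**Lemma A.1.** *Every volume function satisfies*
$$v\asymp\sum_k g_k\prod_j\log h_{kj}$$
*for finitely many subanalytic functions $g_k\ge0$ and $h_{kj}\ge2$. In particular, if a volume function of one variable tends to zero as $r\downarrow0$, it is $O(r^c)$.*

*Proof.* Start from the indicator of $X_p$ and integrate one variable at a time. All partial integrals are finite, and their supports are bounded in the variables still to be integrated.

It suffices to integrate one nonzero term $F=g\prod_j\log h_j$ over a band from (F3). There, $g\asymp au^q$. Each $\log h_j$ is comparable to an affine function of $\log u$ that is at least one and has bounded slope. Consequently
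$$\int_A^BF(u)\,du\asymp
\begin{cases}
(B-A)\,F((A+B)/2),&B\le4A,\\
B\,F(B/2),&B>4A,\ q>-1,\\
A\,F(2A),&B>4A,\ q<-1,\\
\log(B/A)\sqrt{AB}\,F(\sqrt{AB}),&B>4A,\ q=-1.
\end{cases}$$
In the last two cases, finiteness forces $A>0$. The last case uses that the average of a product of positive affine functions is comparable to its value at the midpoint. Each expression has the required form. The final assertion follows from (F1). ∎

**Lemma A.2.** *Let $f_1,\dots,f_k$ be positive subanalytic functions, and $v$ a volume function, on a subanalytic set $\Theta$. The set $\{v>0\}$ has a finite colouring with the following property. For $p,q$ of the same colour there are points $\pi(t)\in\Theta$, $0\le t\le1$, definable in $(p,q,t)$, such that*
$$f_j(\pi(t))\asymp f_j(p)^{1-t}f_j(q)^t,\qquad v(\pi(t))\ge c\,v(p)^{1-t}v(q)^t.$$
*If $p$ and $q$ share an initial block of coordinates, so does $\pi(t)$.*

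*Proof.* First ignore $v$, and use induction on the ambient dimension. Partition $\Theta$ by (F3). On a graph, the induction hypothesis applies directly.

On a band, subdivide the base so that $A$ is either zero or positive throughout, and $B$ is either finite or infinite throughout. Apply the induction hypothesis to the $a_j$, and to $A$ and $B$ when they are positive and finite. This gives base points $z(t)$. The number $u^*=u(p)^{1-t}u(q)^t$ satisfies
$$A(z(t))/C\le u^*\le CB(z(t)).$$
Take $u(t)=u^*$ if $A<u^*<B$. Take $u(t)=\min\{2A,(A+B)/2\}$ if $u^*\le A$, and $u(t)=(A+B)/2$ if $u^*\ge B$. Then $u(t)\asymp u^*$, which gives the assertion for the $f_j$. Common initial coordinates are preserved.

Now colour each point also by a largest term in Lemma A.1. For term $k$, apply the first part on $\{g_k>0\}$ to the $f_j$, to $g_k$ and to the $h_{kj}$. Since $h=h_{kj}\ge2$,
$$\log h(\pi(t))\ge c\{(1-t)\log h(p)+t\log h(q)\}\ge c(\log h(p))^{1-t}(\log h(q))^t.$$
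Multiplying these inequalities gives the assertion for $v$. ∎

### A.3. Reduction

For real $n>0$, let $\nu=n\mu$. Write $\Lambda_n=\Lambda(\nu)$, $\Lambda_n(B)=\Lambda(\nu|_B)$ and $\Lambda_n(x)=\Lambda_n(\{y\le x\})$.

**Proposition A.3.** *Let $\mu$ be tame, and suppose that chains of every size have positive probability.*

*(a) For some rational $\alpha\in[1/d,1]$ and all large $n$, $cn^\alpha\le\Lambda_n\le n^\alpha(\log n)^C$.*

*(b) For each $x\in(-\infty,\infty]^d$ and $\varepsilon>0$, there is a definable function $W$ with $|\Lambda_n(x)-W(n)|\le\varepsilon\Lambda_n$ for all large $n$.*

The proof occupies the rest of this subsection and Sections A.4–A.7. We first simplify $\mu$.

Approximate the density of $\xi$ within a factor $1\pm\varepsilon$ by a polynomial. By thinning, this changes every $\Lambda_n(x)$ by at most such a factor. Passing to the region under the graph of the polynomial, we may assume that $\xi$ is uniform on a bounded subanalytic set. After increasing semialgebraic changes of coordinates, $\mu$ lives on $(0,1)^d$.

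By (F1) and (F2), the $i$th marginal has a finite set $E_i$ of atoms. Remove the finitely many atoms of $\mu$ itself. This changes chain sizes by a bounded amount, and renormalizing only rescales $n$.

By Fubini's theorem, there is a linear form $l$, with positive coefficients summing to one, whose law has no atoms. Set
$$\tilde y_i=y_i+\#\{e\in E_i:e<y_i\}+\mathbf 1\{y_i\in E_i\}\,l(y).$$
The new marginals have no atoms. For almost every pair, $y\le y'$ if and only if $\tilde y<\tilde y'$. Also, $y_i\le x_i$ if and only if $\tilde y_i\le x_i+\#\{e\in E_i:e\le x_i\}$.

After rescaling, we may therefore assume that **$\mu$ is a subanalytic image of a uniform law, lives on $(0,1)^d$, and has continuous marginals.**

Two estimates will be used repeatedly. First, for large $n$,
$$\nu(B)\ge1\quad\Longrightarrow\quad\text{every side of }B\text{ is at least }n^{-C}.\tag{A.2}$$
To see this, note that each marginal distribution function is convex or concave on each of finitely many intervals. An interval of length $r$ thus has mass at most $C$ times that of the $r$-neighbourhood of their endpoints. This is $O(r^c)$ by Lemma A.1.

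Second, with probability tending to one, the longest Poisson chain $L(B)$ in every box $B$ satisfies
$$|L(B)-\Lambda_n(B)|\le C\big(\sqrt{\Lambda_n(B)\log n}+\log n\big).\tag{A.3}$$
For this, cut each axis into $\lceil n\rceil$ intervals of equal marginal mass, and apply (F4) to the $O(n^{2d})$ grid boxes. Any box lies between two grid boxes, the inner one possibly empty, whose $\nu$-masses differ by at most $2d$.

### A.4. Long chains from two boxes

A *frame* is a pair $a<b$ in $(0,1)^d$. Inside it, use the coordinates
$$z_i(x)=\log\frac{x_i-a_i}{b_i-x_i}.$$

**Lemma A.4.** *There are constants $Q\ge2$ and $c>0$, and a finite set of colours, all depending only on $\mu$, such that the boxes of positive mass strictly inside any frame can be coloured as follows.*

*Let $B,B'$ have the same colour, $z$-sides $r_i,r_i'\le1$, and lower corners $x,x'$ with $\zeta_i:=z_i(x')-z_i(x)\ge Q$ for all $i$. Put $r_i(t)=r_i^{1-t}(r_i')^t$. Suppose that, for some $N>0$ and some index $k$,*
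$$Nr_i(t)\le\zeta_i\ \text{ for all }i,\qquad \nu(B)^{1-t}\nu(B')^t\ge Nr_k(t)/\zeta_k\tag{A.4}$$
*whenever $1/3\le t\le2/3$. Then $\Lambda_n\ge cN-1$.*

*Proof.* Apply Lemma A.2 to the parameters $(a,b,B)$, the volume function $\mu(B)$, and the subanalytic functions $e^{z_i(x)}$ and $e^{r_i}-1$. We obtain boxes $B(t)$ in the same frame. Their $z$-sides are comparable to $r_i(t)$, and their lower corners have coordinates
$$z_i(x)+t\zeta_i+e_i(t),\qquad |e_i(t)|\le C.$$
For $t\in[1/3,2/3]$, their masses satisfy $\nu(B(t))\ge cNr_k(t)/\zeta_k$.

The $e_i$ belong to a fixed definable family, so $\int|e_i'|\le C$ by (F1). Take $Q$ so large that the set where some $|e_i'|$ exceeds $\zeta_i/2$ has length at most $1/6$. This set has boundedly many components. Hence there is an interval $I\subset[1/3,2/3]$ of length at least $c$ on which the corner is $C^1$ and its $i$th coordinate has derivative at least $\zeta_i/2$, for every $i$.

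Cut $I$ into intervals of length $1/N$, discarding the remainder. As $t$ runs over one of them, the $k$th sides of the boxes $B(t)$ cover a $z_k$-interval of length at least $\zeta_k/(2N)$. Vitali's covering lemma selects disjoint sides of total length at least $\zeta_k/(10N)$. The corresponding boxes have total $\nu$-mass at least $c$.

Every $i$th side is at most $C\zeta_i/N$, so boxes from time intervals at least $C'$ places apart are strictly ordered. We thus have $\lfloor cN\rfloor$ ordered sets, each of mass at least $c$. One point from each occupied set gives a chain. ∎

Frames are supplied by Ramsey's theorem.

**(R)** *For every $R$, any sufficiently long strictly increasing sequence contains points $a<p^1<\dots<p^R<b$ with $z_i(p^{l+1})-z_i(p^l)\ge Q$ for all $i$ and $l$.*

Indeed, colour each triple by recording, in each coordinate, whether its middle point lies in the left half of the interval spanned by the other two. Take a long homogeneous subsequence with ends $a,b$. In each coordinate, either $x_i-a_i$ at least doubles at every step, or $b_i-x_i$ at least halves. So $z_i$ increases by at least $\log2$ at every step. Keep every $\lceil Q/\log2\rceil$th point.

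**Lemma A.5.** *There are $R$ and $c>0$ with the following property. Suppose that $R$ strictly ordered boxes in $(0,1)^d$ each have $\nu$-mass at least $\delta\in(0,1]$. Suppose also that, in each coordinate, the distances between consecutive boxes are at least $N$ times the largest side. Then $\Lambda_n\ge c\delta N-1$.*

*Proof.* We may assume $N\ge2$. Apply (R) to the lower corners, and choose two boxes of the same colour inside the resulting frame. Their $z$-sides are at most $2/N$. Hence (A.4) holds with $\delta N$ in place of $N$. ∎

*Proof of Proposition A.3(a).* By differentiation of measures, at $\mu$-almost every point, small centred cubes of side $r$ have mass at least $cr^d$, with $c$ depending on the point. Choose a strictly increasing sequence of $R$ such points. Lemma A.5, applied to cubes of side $n^{-1/d}$, gives
$$\Lambda_n\ge cn^{1/d}.\tag{A.5}$$

By Lemma A.1, there are subanalytic functions $g\ge0$ and $h\ge3$ of the corners of a box such that
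$$cg(B)\le\mu(B)\le Cg(B)(\log h(B))^C.$$
Let $N_0(n)$ be the supremum of the $N$ for which there are $R$ boxes with $g(B)\ge1/n$, separated as in Lemma A.5. This function is subanalytic, and $N_0(n)\le C\Lambda_n$ for large $n$.

For the converse, Lemma A.1 shows that the $\mu\otimes\mu$-measure of $\{x<y:h([x,y])>t\}$ is $O(t^{-c})$. We can therefore choose a Poisson realization that satisfies (A.3) and has $h\le n^C$ on all boxes spanned by two of its ordered points.

Cut a longest chain into blocks of $\lceil\log^2n\rceil$ points. By (A.3), each block spans a box of $\nu$-mass at least one. Thus $g\ge1/(n\log^Cn)$ on these boxes. By (A.2), their sides fall into $O(\log^dn)$ dyadic classes. Taking $R$ equally spaced boxes from the largest class gives
$$N_0(n\log^Cn)\ge\Lambda_n/\log^{C'}n.$$
By (F1), $N_0(n)\sim cn^\alpha$ with $\alpha$ rational. This proves both bounds, and (A.5) together with $\Lambda_n\le n$ gives the range of $\alpha$. ∎

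### A.5. Regular coordinates along a chain

Call a measure *regular* if every box with all sides at most one has mass at most its shortest side.

Fix points $y^0<\dots<y^M$ in $(0,1)^d$, and call the boxes $[y^j,y^{j+1}]$ *gaps*. Let $\psi(u)=\int_0^u(1+|t|)^{-3/2}dt$, and define
$$\varphi_i(x_i)=x_i+\sum_{a<p<q<b}\psi\!\left(\frac{z_i(x)-z_i(p)}{z_i(q)-z_i(p)}\right).$$
The sum is over quadruples of the $y^j$. In each term, $z_i$ refers to the frame $(a,b)$, and equals $-\infty$ to its left and $+\infty$ to its right.

Each $\varphi_i$ is an increasing homeomorphism of $\mathbb R$, definable in the $y^j$, with
$$\varphi_i(1)-\varphi_i(0)\le1+4(M+1)^4.\tag{A.6}$$
A gap $G$ is *$N$-regular* if the image of $\nu|_G$ under $N\varphi$ is regular. This is a definable condition on $n$, $N$ and the $y^j$.

**Lemma A.6.** *There are $M_0$ and $C_1$, depending only on $\mu$, such that the following holds for large $n$. If every gap has $\nu$-mass at least one, then at most $M_0$ gaps fail to be $C_1\Lambda_n$-regular, whatever the value of $M$.*

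*Proof.* Put $N=C_1\Lambda_n$. Each irregular gap contains a *witness*: a box $B$ whose $N\varphi$-sides are at most one, and whose mass exceeds its $k$th such side for some $k$.

Suppose that there are very many irregular gaps. Apply (R) to their lower corners, and consider the gaps starting at $p^1,\dots,p^{R-1}$. By the pigeonhole principle and $d$ applications of the Erdős–Szekeres theorem, three of them, $G_1,G_2,G_3$ in increasing order, have the following properties:

- Their witnesses have the same colour and the same index $k$.
- For every $i$, their $z_i$-lengths form a monotone sequence.

The number of irregular gaps needed for this depends only on $\mu$.

Let $B\subset G_1$ and $B'\subset G_3$ be the witnesses, and use the notation of Lemma A.4. Let $p$ be the upper corner of $G_1$ and $q$ the lower corner of $G_3$. Put $\gamma_i=z_i(q)-z_i(p)$. Then $Q\le\gamma_i\le\zeta_i$. Since $G_2\subset[p,q]$, one of $G_1,G_3$ has $z_i$-length at most $\gamma_i$.

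The term indexed by $(a,p,q,b)$ gives
$$\frac{d\varphi_i}{dz_i}\ge\gamma_i^{1/2}\big(\gamma_i+|z_i-z_i(p)|\big)^{-3/2}.\tag{A.7}$$
By (A.2), $|z_i|\le C\log n$ on the three gaps. So $r_i,r_i'\le C(\log n)^{3/2}/N$, which is at most one by (A.5).

The right side of (A.7) is now at least $c\gamma_i^{1/2}\zeta_i^{-3/2}$ on both witnesses, and at least $c/\gamma_i$ on one of them. Denote its minima on $B$ and $B'$ by $\omega_i$ and $\omega_i'$. For $1/3\le t\le2/3$,
$$\omega_i^{1-t}(\omega_i')^t\ge\frac c{\gamma_i}\Big(\frac{\gamma_i}{\zeta_i}\Big)^{(3/2)(2/3)}=\frac c{\zeta_i}.$$

The witness conditions give $N\omega_ir_i\le1$ and $\nu(B)\ge N\omega_kr_k$, and likewise for $B'$. Taking geometric means yields (A.4) with $cN$ in place of $N$. Therefore $\Lambda_n\ge c'C_1\Lambda_n-1$, which is false when $C_1$ is large. ∎

### A.6. Shortest paths for definable costs

A *route* is a finite sequence of points. Its cost is the sum of the costs of its steps.

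**Lemma A.7.** *Let $\kappa$ be a definable family of costs on $\mathbb R^d\times\mathbb R^d$ with $|x-y|\le\kappa(x,y)\le A|x-y|$, for a fixed $A$. Let $D(x,y)$ be the infimum of the costs of routes from $x$ to $y$. For every $\varepsilon>0$ there is a definable family $D'$ with $D\le D'\le(1+\varepsilon)D$.*

*Proof.* Treat $x$ and $y$ as additional parameters. All sets and costs below are definable families. Constants $C$ depend only on $A$ and $d$.

A *sheet* of dimension $j$ is a set $\Phi(U)$, where $U\subset\mathbb R^j$ is open, $\Phi$ is $C^1$ with $\|D\Phi\|\le C$, and the inverse of $\Phi$ is a coordinate projection $\pi$. Points are sheets of dimension zero.

Every definable family is a finite union of families of sheets, some of whose members may be empty. To see this, split $C^1$ cells according to the coordinate projection with the largest Jacobian on the tangent space. Decompose again along that projection, and induct on the lower-dimensional remainder.

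We prove the following reduction. Suppose that $Z$ is a finite union of sheets, including $\{x\}$ and $\{y\}$, and that $D\le\kappa\le A|\cdot-\cdot|$. Let $\Sigma=\Phi(U)$ be a sheet of maximal dimension $j\ge1$, and let $Z'$ be the closure of the union of the others.

> For every $\delta>0$ there are a set $Y'$ of dimension less than $j$ and a cost $\kappa''$ with $D\le\kappa''\le\kappa$, such that any route from $x$ to $y$ in $Z$ can be replaced by one in $Z'\cup Y'$ whose $\kappa''$-cost is at most $1+C\delta$ times the original $\kappa$-cost.

This reduction implies the lemma. Start with $Z=\mathbb R^d$ and repeat it, using a summable sequence of small values of $\delta$. Each application removes one sheet of maximal dimension and adds only sheets of smaller dimension. The process therefore ends with a set of bounded finite size, on which the minimal cost is definable.

To prove the reduction, we may assume that $1/\delta$ is an integer.

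*Step 1: straight moves.* A *type* is a pair $\tau=(v,\beta)$, where $v$ belongs to a finite $\delta$-net of the unit sphere of $\mathbb R^j$ and $\beta\in\delta\mathbb Z\cap[1,C]$. Let $J$ be the number of types. Distinct points $u,u'\in U$ form a step of type $\tau$ if
$$\left|\frac{u'-u}{|u'-u|}-v\right|\le\delta,\qquad\kappa(\Phi u,\Phi u')\le\beta|u'-u|.$$
Let $s_\tau(u)\in[0,\infty]$ be the infimum of $|u'-u|$ over such steps from $u$.

Suppose that $s_\tau<r$ on the segment from $u$ to $u+lv$, and that the $r$-neighbourhood of this segment lies in $U$. Then
$$D(\Phi u,\Phi(u+lv))\le(\beta+C\delta)l+Cr.\tag{A.8}$$
Indeed, $D$ is continuous, so there is a largest $t\le l$ with $D(\Phi u,\Phi(u+tv))\le(\beta+C\delta)t$. If $t<l-r$, take a step of type $\tau$ and length $h<r$ from $u+tv$. Then jump to $u+(t+h)v$ at cost at most $C\delta h$. This contradicts maximality, so $t\ge l-r$, and (A.8) follows.

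Let $\kappa'$ be the infimum of $\kappa$ and all applicable right sides of (A.8). It is definable, and $D\le\kappa'\le\kappa$.

*Step 2: an exceptional set.* Put $\theta_0=1/(10d)$ and $\theta_{k+1}=\delta\theta_k/J$ for $0\le k<1/\delta$. By cell decomposition, there is a nonempty closed set $Y\subset\mathbb R^j$ of dimension less than $j$, containing $\partial U$, with the following property. On each component of $U\setminus Y$, each $s_\tau$ is either identically infinite, or $C^1$ with all the functions $\partial_is_\tau\pm\theta_k$ of constant sign.

If $s_\tau(u)<\theta_k\operatorname{dist}(u,Y)$ at one point of a component, then
$$|\partial_is_\tau|\le\theta_k\quad\text{for all }i\text{ throughout that component}.\tag{A.9}$$
Otherwise, moving from $u$ along a coordinate line would make $s_\tau$ negative.

Define
$$Y'=\overline\Sigma\cap\pi^{-1}(Y),\qquad\rho(z)=\min\{\operatorname{dist}(\pi z,Y),\operatorname{dist}(z,Z')\}.$$
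Then $\dim Y'<j$, and $\rho$ is $1$-Lipschitz. By lifting a shortest segment to $Y$, every $z\in Z$ is seen to lie within $C\rho(z)$ of $Z'\cup Y'$.

*Step 3: rearranging short steps.* Consider a route in $Z$ with no steps of length zero. Its Euclidean length $L$ is at most its cost.

Call a step from $z$ *short* if its length is less than $\theta_{k+1}\rho(z)$, and *medium* if its length is in $[\theta_{k+1}\rho(z),\theta_k\rho(z))$. Choose $k<1/\delta$ so that the medium steps have total length at most $\delta L$.

Cut the route into pieces. A piece starting at $z$ has at least one step, and stops as soon as its length reaches $\theta_k\rho(z)/2$. This always happens, because the remaining length is at least $|z-y|\ge\rho(z)$.

Set aside the last step of a piece. The remaining steps, if any, have their endpoints in $\Sigma$, and each is short or medium. Assign a type to each short step, with $\beta$ within $\delta$ of its ratio of cost to projected length. For each type that occurs, (A.9) gives
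$$s_\tau<r:=4d\,\theta_{k+1}\rho(z)$$
on the open ball of radius $\rho(z)$ about $\pi z$.

Let $l_\tau$ be the total projected length of the steps of type $\tau=(v,\beta)$. Starting at $\pi z$, make one straight move $l_\tau v$ for each type that occurs. These segments and their $r$-neighbourhoods stay in the ball, so (A.8) applies. Then jump to the start of the step that was set aside, and take that step.

The piece now has at most $J+2$ steps. Its $\kappa'$-cost exceeds its original cost by at most
$$C\delta\,(\text{length of the piece})+C\,(\text{length of its medium steps})+CJr.$$
Here $Jr=4d\delta\theta_k\rho(z)$ is at most $C\delta$ times the length of the piece. The total extra cost is thus at most $C\delta L$.

*Step 4: leaving the sheet.* The starting points $z_1,z_2,\dots$ of the pieces satisfy $\sum\rho(z_i)\le2L/\theta_k$. Fix an integer $K\ge1/(\delta\theta_{1/\delta})$. Over some residue class of indices modulo $K$, this sum is at most $2\delta L$.

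At each point of that class, insert a return trip to a nearest point of $Z'\cup Y'$. These trips cost at most $C\delta L$ in total. Consecutive selected points of $Z'\cup Y'$, including $x$ and $y$, are now joined by at most $K(J+2)+2$ steps.

Let $\kappa''$ be the infimum of the $\kappa'$-costs of routes with at most that many steps. It is definable and has the required properties. ∎

### A.7. Definable approximation

**Lemma A.8.** *Consider a family of regular measures $\sigma$, each supported on a box $[0,H]$, such that $H$ and the masses of boxes depend definably on the parameters. For every $\eta>0$ there are a constant $C_\eta$ and a definable function $W$ of the parameters with*
$$\Lambda(\sigma)-\eta|H|_1-C_\eta\le W\le\Lambda(\sigma).$$

*Proof.* Fix a large integer $K$, and call a box with sides at most $K$ a *block*. Put $A=K^{d-1}$. By regularity, the mass of a block is at most $A$ times any one of its sides.

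*Step 1: the value of a block.* Divide each side of a block $[x,y]$ into $k=dK^{2d}$ equal parts. Let $w(x,y)$ be the expected size of a longest sequence of occupied cells whose indices increase strictly in every coordinate. It is a polynomial in the numbers $e^{-\sigma(\text{cell})}$, hence definable.

The expected number of pairs of points that share a slab is at most $dk(K^d/k)^2=1$. Therefore
$$\Lambda(\sigma|_{[x,y]})-1\le w(x,y)\le\Lambda(\sigma|_{[x,y]}).$$
Set $w=0$ for pairs that are not the lower and upper corners of a block.

Define $\kappa(x,y)=(A+1)|y-x|_1-w(x,y)$. This cost satisfies the hypothesis of Lemma A.7, with constant $(A+1)\sqrt d$. Put
$$V=(A+1)|H|_1-D(0,H).$$

*Step 2: $V\le\Lambda(\sigma)$.* Let $u(y)$ be the supremum of $\sum\Lambda(\sigma|_{B_j})$ over finite sequences of ordered blocks lying below $y$. Intersecting the blocks of such a sequence with a smaller lower orthant shows that
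$$u(x)-u(y)\le A\sum_i(x_i-y_i)_+,$$
because the $i$th sides of ordered blocks do not overlap. Also, $u(y)\ge u(x)+w(x,y)$ when $x\le y$. Hence, for all $x$ and $y$,
$$\kappa(x,y)\ge(A+1)\sum_i(y_i-x_i)-\{u(y)-u(x)\}.$$
Summing along a route gives $V\le u(H)\le\Lambda(\sigma)$.

*Step 3: the converse.* Put $J=\lceil|H|_1/K\rceil$ and $\delta=K^{-d}$. Any chain lies on a monotone curve from $0$ to $H$. Mark the points of this curve whose coordinate sum is $\min\{jK,|H|_1\}$, for $0\le j\le J$, and round them down to $\delta\mathbb Z^d$. This gives one of at most $K^{CJ}$ sequences $x^0\le\dots\le x^J$.

For a fixed sequence, let $X_j$ be the longest Poisson chain in
$$[x^j,x^{j+1}+\delta\mathbf 1]\cap\{jK\le|x|_1<(j+1)K\}.$$
These variables are independent, and $\mathbb EX_j\le w(x^j,x^{j+1})+C$. By (A.1), $\mathbb EX_j\le CK$. So (F4) gives
$$\mathbb E\exp\{(X_j-\mathbb EX_j)/\sqrt K\}\le C.$$
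By Jensen's inequality, the expected maximum of $\sum_j(X_j-\mathbb EX_j)$ over all sequences is at most $CJ\sqrt K\log K$. Every sequence satisfies $\sum_jw(x^j,x^{j+1})\le V$. It follows that
$$\Lambda(\sigma)\le V+C(|H|_1+K)K^{-1/2}\log K,$$
where $C$ depends only on $d$.

Choose $K$ with $CK^{-1/2}\log K\le\eta/2$. Apply Lemma A.7 with $\varepsilon=\eta/(2A+2)$, and take $W=(A+1)|H|_1-D'(0,H)$. ∎

*Proof of Proposition A.3(b).* Fix $M\ge M_0/\varepsilon$. Apply Lemma A.8 to the family of all $N$-regular gaps, mapped by $N\varphi$ and translated to the origin. These maps preserve chains.

Let $W(n)$ be the supremum of the sum of the resulting lower bounds over the $N$-regular gaps. The supremum is over all $N>0$ and all $y^0<\dots<y^M\le x$, and includes the value zero. Then $W$ is definable, and superadditivity gives
$$0\le W(n)\le\Lambda_n(x).$$

It remains to consider large $n$ with $\Lambda_n(x)\ge\varepsilon\Lambda_n$. Choose a Poisson realization satisfying (A.3). Let the $y^j$ divide a longest chain below $x$ into $M$ parts that are as equal as possible. By (A.3) and (A.5), every gap $G$ satisfies
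$$\Lambda_n(G)\ge\Lambda_n(x)/M-o(\Lambda_n).$$
In particular, $\nu(G)\ge1$.

Take $N=C_1\Lambda_n$. By Lemma A.6, all but $M_0$ gaps are $N$-regular. By (A.6), their images have $|H|_1\le C_M\Lambda_n$, where $C_M$ does not depend on $\eta$. Thus
$$W(n)\ge(1-M_0/M)\Lambda_n(x)-\eta MC_M\Lambda_n-o(\Lambda_n).$$
Choosing $\eta=\varepsilon/(MC_M)$ makes the error at most $3\varepsilon\Lambda_n$ for large $n$. Since $\varepsilon$ is arbitrary, this proves (b). ∎

### A.8. Proofs of the theorems

**Proof of Theorem 3.1.** Suppose first that chains of some size have probability zero. Let $k$ be the largest size that a chain counted by $L_n(x)$ attains with positive probability, for any $n$. Disjoint groups of observations give independent trials, so $L_n(x)=k$ eventually, almost surely. The same argument applies to $L_n$. This is case (i).

Otherwise, Proposition A.3 applies. A bounded ratio of two definable functions has a limit, by (F1). Part (b), applied at $x$ and at infinity, therefore shows that the upper and lower limits of $\Lambda_n(x)/\Lambda_n$ differ by $O(\varepsilon)$ for every $\varepsilon$. So this ratio converges.

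Let $W$ be the approximation to $\Lambda_n$ with $\varepsilon=1/2$. The same reasoning shows that $\Lambda_n/W(n)$ has a finite positive limit. The definable function $nW'(n)/W(n)$ has a limit, which must be $\alpha$ by part (a). Hence $\Lambda_n$ is regularly varying with index $\alpha$.

To return to fixed sample sizes, let $a_n$ be the expected longest chain in a given region among $n$ observations. Then $a_n$ is nondecreasing, and $a_n/n$ is nonincreasing by subsampling. For a Poisson variable $N$ with mean $n$,
$$|\mathbb Ea_N-a_n|\le a_n\,\mathbb E|N-n|/n\le a_n/\sqrt n.$$
Excluding the point $x$ itself changes a chain size by at most one.

Finally, (F4) bounds the probability of a deviation of size $\varepsilon\,\mathbb EL_n$, for either $L_n$ or $L_n(x)$, by $2\exp(-c_\varepsilon n^{1/d})$. The Borel–Cantelli lemma gives the almost sure limits. ∎

**Proof of Theorem 3.2.** Each folded marginal of $P$ is tame. Apply Theorem 3.1 to the finitely many marginals of dimension $d-\lambda$, and take the minimum. Bounded convergence gives the limit of $PD_m^{(\lambda)}$. ∎

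**Proof of Theorem 3.3.** Let $E$ be the Fréchet space of functions $f\in C^\infty[1,2]$ that vanish to infinite order at $5/4$ and $7/4$. Let $\xi$ be uniform on $([-2,-1]\cup[1,2])\times[0,1]$. For $u\in[1,2]$, put
$$T(\pm u,v)=\pm\big(u,\ u+vf(u)^2\big).$$
The medians are zero by symmetry. Take $s=(3/2,3/2)$. The folded marginals have no atoms, so $PD_m(s,P)$ is continuous in $f$ for each $m$.

Let $E_1$ consist of the $f\in E$ that vanish near $5/4$ and are nonzero almost everywhere on $[3/2,2]$. This set is dense. Indeed, a function that is flat at $5/4$ can be approximated by functions vanishing near that point. One can then add $t$ times a fixed member of $E_1$, and the sum lies in $E_1$ for all but countably many $t$.

For $f\in E_1$, a positive fraction of the folded sample lies on the diagonal below $s$. The part of the folded law not below $s$ is absolutely continuous, so it contributes $o(m)$ to any chain, by (A.1). Hence $PD_m(s,P)\to0$.

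Similarly, the functions that vanish near $7/4$ and are nonzero almost everywhere on $[1,3/2]$ are dense. For them, $L_m$ has order $m$ and $L_m(s)=o(m)$ in probability, so $PD_m(s,P)\to1$.

For every $k$, both
$$\bigcup_{m\ge k}\{f:PD_m(s,P)<1/k\}\quad\text{and}\quad\bigcup_{m\ge k}\{f:PD_m(s,P)>1-1/k\}$$
are therefore open and dense. Baire's theorem gives an $f$ that belongs to all of them. ∎
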